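# A short proof of consistency for structured variable selection and estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When predictors are related through effect heredity, the nonnegative garrote can be made to respect the relationship by linear constraints on its shrinkage factors. Yuan, Joseph and Zou (2009) stated that the resulting estimator is root-$n$ consistent and consistent in variable selection, under both strong and weak heredity. In this paper we give a proof that consists of two comparisons of objective values. With the original hypotheses, it yields both assertions under strong heredity and the rate under weak heredity. The remaining assertion, selection consistency under the linear weak heredity constraint, is false as stated. We give a counterexample, identify exactly the true models for which it holds for every design, and show that a small change in the constraint restores it for all models. The argument also extends to generalized linear models.

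## 1. Introduction

When a regression contains interactions or polynomial terms, a selected model is easier to interpret if it respects the hierarchy among them. Take the quadratic model

$$
Y=\sum_{j}\beta_jX_j+\sum_{j\le k}\beta_{jk}X_jX_k+\varepsilon . \tag{1.1}
$$

*Strong heredity* admits the term $X_jX_k$ only together with both $X_j$ and $X_k$, and *weak heredity* admits it together with at least one of them [Hamada and Wu (1992), Chipman (1996)].

Yuan, Joseph and Zou (2009), hereafter YJZ, imposed these principles on the nonnegative garrote of Breiman (1995) through linear inequalities among the shrinkage factors. Their constraints have also been used for support vector machines [Wu, Zou and Yuan (2008)] and designed experiments [Yu and Joseph (2024)]. See Choi, Li and Zhu (2010) and Bien, Taylor and Tibshirani (2013) for alternatives based on the Lasso. The main theoretical result of YJZ, their Theorem 1, asserts consistency in estimation and in selection under either principle. Its proof was left to supplementary material, which we have not seen, so we compare our argument with those in print for related estimators.

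These take three routes. Fan and Li (2001) locate a local minimizer in a shrinking ball and then determine the signs of partial derivatives there. Zou (2006) finds the limit of a rescaled objective, deduces the limit law of its minimizer, and finishes with the Karush–Kuhn–Tucker conditions. Yuan and Lin (2007) and Zhang, Jeng and Liu (2008) analyze those conditions directly for the garrote without heredity. Heredity complicates each route. The coordinates can no longer be varied one at a time, and every constraint brings a multiplier that must be controlled.

In this paper we compare the objective at the estimate with its value at two other points. The first is the indicator vector of the true model, and it gives the rate. The second is the estimate with its inactive coordinates deleted, and it gives exact zeros. The proof uses no derivatives, multipliers or limit distributions, and the feasible region need not be convex. Both comparisons have precedents: the first is the "basic inequality" of Lasso theory [Bühlmann and van de Geer (2011), Chapter 6], and the second point is the competitor in Lemma 1 of Fan and Li (2001). Our observation is that for the garrote each comparison is a single scalar inequality, and heredity enters only in checking that the two points are feasible.

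This check also exposes an error. Under the linear weak heredity constraint the second point can be infeasible, and the selection claim of YJZ then fails, even in an orthogonal design. Their theorem therefore cannot be proved exactly as printed. We prove its other assertions in full, and we prove this one under a condition on the true model that cannot be weakened.

Section 2 defines the estimators and states the results, and Section 3 treats generalized regression. The proofs are collected in Section 4, with the main one in Section 4.1. Some remarks follow in Section 5.

## 2. Structured variable selection and estimation

Let $Y=X\beta+\varepsilon$, where $X$ is an $n\times p$ matrix with centered columns $X_1,\dots,X_p$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. The dimension $p$, the vector $\beta$ and $\sigma>0$ are fixed. The effects in $\mathcal A=\{j:\beta_j\ne0\}$ are called *active*.

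Write $b$ for the least squares estimate and $Z$ for the matrix with columns $Z_j=b_jX_j$. The vector of shrinkage factors $\hat\theta$ is any global minimizer of

$$
\|Y-Z\theta\|^2+\lambda_n\sum_{j=1}^p\theta_j \tag{2.1}
$$

over the vectors $\theta\ge0$ that satisfy the heredity constraints. The structured estimate is $\hat\beta_j=b_j\hat\theta_j$.

Let $\mathcal D_i\subseteq\{1,\dots,p\}\setminus\{i\}$ be the set of parents of effect $i$. Each effect with $\mathcal D_i\neq\emptyset$ carries one of the constraints below, and different effects may carry different types.

### 2.1. Strong heredity

The true model obeys strong heredity at $i$ if $i\in\mathcal A$ implies $\mathcal D_i\subseteq\mathcal A$. The corresponding constraint is

$$
\theta_i\le\min_{k\in\mathcal D_i}\theta_k. \tag{2.2}
$$

We write $\bar{\mathcal A}$ for the set of active effects together with all their ancestors, that is, their parents, the parents of those, and so on. If strong heredity holds throughout, then $\bar{\mathcal A}=\mathcal A$.

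### 2.2. Weak heredity

The true model obeys weak heredity at $i$ if $i\in\mathcal A$ implies $\mathcal D_i\cap\mathcal A\ne\emptyset$. This principle is enforced by

$$
\theta_i\le\max_{k\in\mathcal D_i}\theta_k, \tag{2.3}
$$

and also, for any fixed $c\ge1$, by the linear constraint

$$
\theta_i\le c\sum_{k\in\mathcal D_i}\theta_k. \tag{2.4}
$$

YJZ considered (2.3) and set it aside because it is not convex. Their weak heredity estimator uses (2.4) with $c=1$.

We call an active effect *borderline* if it has exactly one active parent and at least one inactive parent.

### 2.3. Asymptotic properties

The hypotheses of the following theorem are those of YJZ. For a random design, convergence of $X'X/n$ is meant in probability.

**Theorem 1.** *Let $X'X/n$ converge to a positive definite matrix $\Sigma$, let $\lambda_n\to\infty$ with $\lambda_n=o(\sqrt n)$, and let the true model obey the heredity principles being enforced. Then:*

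*(a) $\hat\beta-\beta=O_p(n^{-1/2})$, and $\hat\theta$ converges in probability to the indicator vector $\mathbf 1_{\mathcal A}$;*

*(b) $P(\hat\beta_j=0)\to1$ for every $j\notin\bar{\mathcal A}$;*

*(c) $P(\hat\beta_j=0)\to1$ for every $j\notin\mathcal A$, provided that no borderline effect carries the constraint (2.4) with $c=1$.*

Under strong heredity, parts (a) and (b) contain the whole of Theorem 1 of YJZ. Under weak heredity, parts (a) and (c) give both of its conclusions for (2.3), for (2.4) with any $c>1$, and for (2.4) with $c=1$ when there is no borderline effect. In the remaining case the rate still holds, and asymptotically the only effects that can be wrongly selected are ancestors of active ones.

### 2.4. Borderline effects

The proviso in part (c) cannot be dropped. Consider a replicated $2^3$ factorial design with levels $\pm1$, so that $n$ is a multiple of $8$. Take as predictors the three main effects and the three two-factor interactions, for which $X'X=nI$. Let the true model be

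$$
Y=X_1+X_2+2X_1X_3+2X_2X_3+\varepsilon, \tag{2.5}
$$

which obeys weak heredity, and impose the constraints $\theta_{jk}\le\theta_j+\theta_k$ of YJZ.

**Theorem 2.** *In this example, with probability tending to one, no value of $\lambda_n\geq 0$ selects the true model. If $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$, then $P(\hat\beta_3=0)\to0$, although $\beta_3=0$.*

The reason is that $Z_3$ is small, so raising $\theta_3$ hardly changes the fit, while it loosens the constraints on two large interactions. The next result shows that a single borderline effect is enough to cause failure in some design, whatever the sizes of the coefficients.

**Theorem 3.** *Assume the hypotheses of Theorem 1, with all constraints of the form (2.4) and $c=1$. Let $i$ be a borderline effect and $k$ an inactive parent of $i$. If $\Sigma_{ik}=\Sigma_{ki}\neq0$ and all other off-diagonal entries of $\Sigma$ vanish, then*

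$$
\limsup_{n\to\infty}P(\hat\beta_j=0\text{ for all }j\notin\mathcal A)\le\tfrac12 .
$$

An instance is $Y=X_1+X_1X_2+\varepsilon$ with independent $X_1\sim N(1,1)$ and $X_2\sim N(0,1)$, fitted on the centered versions of $X_1$, $X_2$ and $X_1X_2$.

By Theorems 1 and 3, the weak heredity selection claim of YJZ holds for all designs allowed by their hypotheses if and only if the true model has no borderline effect. In the quadratic model (1.1), borderline effects are present whenever weak heredity holds and strong heredity does not.

## 3. Generalized regression

Now replace the sum of squares by a loss such as a negative log-likelihood,

$$
L(\gamma)=\sum_{m=1}^n\ell\Bigl(y_m,\ \gamma_0+\sum_{j=1}^p x_{mj}\gamma_j\Bigr),
$$

and let $b=(b_0,\dots,b_p)$ be its minimizer. The shrinkage factors minimize $L(\theta_0,b_1\theta_1,\dots,b_p\theta_p)+\lambda_n\sum_{j\ge1}\theta_j$ under the same constraints as before, with $\theta_0$ free. We use the following conditions:

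- (B.1) $L$ is convex and twice continuously differentiable on $\mathbb R^{p+1}$.
- (B.2) $b$ is root-$n$ consistent.
- (B.3) For some positive definite $\Sigma$ and every fixed $K$,
$$
\sup_{\|\gamma-b\|\le K/\sqrt n}\bigl\|n^{-1}\nabla^2L(\gamma)-\Sigma\bigr\|\to_p0 .
$$

**Theorem 4.** *Theorem 1 holds in this setting, with (B.1)–(B.3) in place of the condition on $X'X/n$.*

Condition (B.3) is stronger than its counterpart in YJZ, which omits the intercept and concerns the point $b$ alone. For logistic regression the uniformity is automatic if $\max_{m,j}|x_{mj}|=o_p(\sqrt n)$. Indeed $|\ell'''|\le\ell''$, so over the ball in (B.3) the weights $\ell''$ change by factors that are uniformly $1+o_p(1)$. The proviso in part (c) is still needed, since least squares is a special case.

## 4. Proofs

For linear regression we work on the event that $X'X$ is invertible, whose probability tends to one. Given $X$, we have $b\sim N(\beta,\sigma^2(X'X)^{-1})$. Thus $b-\beta=O_p(n^{-1/2})$, and almost surely no $b_j$ vanishes. Let $\mathbf 1$ be the vector of ones. The residual $Y-Xb=Y-Z\mathbf 1$ is orthogonal to the columns of $Z$, so (2.1) differs by a constant from

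$$
F(\theta)=\|Z(\theta-\mathbf 1)\|^2+\lambda_n\sum_j\theta_j .
$$

### 4.1. Proof of Theorem 1

Put

$$
R=\|Z(\hat\theta-\mathbf 1)\|=\|X(\hat\beta-b)\|,\qquad S=\sum_{j\notin\mathcal A}\hat\theta_j,\qquad d=\sum_{j\notin\mathcal A}\|Z_j\| .
$$

Since $b-\beta=O_p(n^{-1/2})$ and $X'X/n$ has a positive definite limit, we have $d=O_p(1)$ and

$$
\|\hat\beta-b\|\le O_p(n^{-1/2})\,R,\qquad |1-\hat\theta_j|=\frac{|b_j-\hat\beta_j|}{|b_j|}\le O_p(n^{-1/2})\,R\quad(j\in\mathcal A). \tag{4.1}
$$

*First comparison.* The vector $\mathbf 1_{\mathcal A}$ is feasible because the true model obeys heredity. The inequality $F(\hat\theta)\le F(\mathbf 1_{\mathcal A})$, together with (4.1) and $\lambda_n=o(\sqrt n)$, gives

$$
R^2+\lambda_nS\ \le\ d^2+\lambda_n\sum_{j\in\mathcal A}(1-\hat\theta_j)\ \le\ d^2+o_p(1)\,R. \tag{4.2}
$$

Hence $R=O_p(1)$ and $S=O_p(1/\lambda_n)=o_p(1)$. By (4.1), this proves (a).

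*Second comparison.* Fix a set $\mathcal N$ of inactive effects, and let $s=\sum_{j\in\mathcal N}\hat\theta_j\le S$. Let $\tilde\theta$ be $\hat\theta$ with its coordinates in $\mathcal N$ set to zero, so that $\|Z(\tilde\theta-\hat\theta)\|\le ds$. If $\tilde\theta$ is feasible, then $F(\hat\theta)\le F(\tilde\theta)$ and the triangle inequality give

$$
R^2+\lambda_ns\ \le\ (R+ds)^2. \tag{4.3}
$$

So either $s=0$ or $\lambda_n\le d(2R+ds)$. The latter event has probability tending to zero, because $d(2R+ds)=O_p(1)$ and $\lambda_n\to\infty$. It therefore suffices to show that $\tilde\theta$ is feasible with probability tending to one.

*Feasibility.* The constraint of an effect in $\mathcal N$ holds at $\tilde\theta$, since its left side is zero.

For (b), let $\mathcal N$ be the complement of $\bar{\mathcal A}$. The constraint of an effect in $\bar{\mathcal A}$ involves only coordinates in $\bar{\mathcal A}$, and these have not changed. This proves (b) and completes the case of strong heredity.

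For (c), let $\mathcal N$ be the complement of $\mathcal A$. Only the constraint of an active effect $i$ with an inactive parent can be affected, and it has the form (2.3) or (2.4). In the case of (2.3), part (a) shows that with probability tending to one the maximum is attained at an active parent, and so is unchanged. In the case of (2.4), the two sides at $\tilde\theta$ converge in probability to $1$ and $c\,|\mathcal D_i\cap\mathcal A|$. The second limit exceeds $1$ unless $c=1$ and $i$ is borderline. ∎

### 4.2. Proof of Theorem 2

Here $F(\theta)=n\sum_jb_j^2(1-\theta_j)^2+\lambda_n\sum_j\theta_j$, with $j$ running over the six effects. We have $\hat\theta_j\le1$ for all $j$. Otherwise, truncating every coordinate at $1$ would preserve the constraints and lower $F$.

With probability tending to one,

$$
b_{13}^2\ge3b_1^2\qquad\text{and}\qquad b_{23}^2\ge3b_2^2, \tag{4.4}
$$

because the left sides tend to $4$ and the right sides to $3$. Suppose that (4.4) holds and that some $\lambda_n\ge0$ selects the true model. Then $\hat\theta_3=\hat\theta_{12}=0$, and $0<\hat\theta_{l3}\le\hat\theta_l\le1$ for $l=1,2$.

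Add $t(-3,-3,4,1,1)$ to the coordinates $(\theta_1,\theta_2,\theta_3,\theta_{13},\theta_{23})$ of $\hat\theta$. This changes neither $\sum_j\theta_j$ nor the differences $\theta_l+\theta_3-\theta_{l3}$. For small $t>0$ the new point is therefore feasible and has the same penalty. The derivative of $F$ at $t=0$ is

$$
-2n\Bigl[4b_3^2+\sum_{l=1}^2\bigl\{b_{l3}^2(1-\hat\theta_{l3})-3b_l^2(1-\hat\theta_l)\bigr\}\Bigr]\le-8nb_3^2<0,
$$

by (4.4) and $1-\hat\theta_{l3}\ge1-\hat\theta_l\ge0$. This contradicts optimality and proves the first assertion.

If $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$, parts (a) and (b) of Theorem 1 show that, with probability tending to one, the selected model lies between $\mathcal A$ and $\bar{\mathcal A}=\mathcal A\cup\{3\}$. On (4.4) it is not $\mathcal A$, so it contains $X_3$. ∎

### 4.3. Proof of Theorem 3

Let $a$ be the active parent of $i$, and put $\tau=\Sigma_{ik}b_k/(\Sigma_{ii}b_i)$. Then $\sqrt n\,\tau$ converges in law to a centered normal variable with positive variance. Define $\theta^*$ to equal $1+\tau$ at $i$, $1$ at the other active effects, and $\tau$ at the inactive effects.

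If $0<\tau\le1$, then $\theta^*$ is feasible. The constraints of inactive effects hold because every coordinate is at least $\tau$. Those of active effects other than $i$ hold by weak heredity. Finally, $\theta^*_i=\theta^*_a+\theta^*_k$.

Consider any random $\theta=\mathbf 1_{\mathcal A}+O_p(n^{-1/2})$, and set $u_j=\sqrt n\,b_j(\theta_j-1)$. Then $u=O_p(1)$, and $u_j=-\sqrt n\,b_j+o_p(1)$ for $j\notin\mathcal A$. Since $\lambda_n=o(\sqrt n)$, we have $F(\theta)=u'\Sigma u+\lambda_n|\mathcal A|+o_p(1)$. Completing the square in $u_i$ gives

$$
F(\theta)=C_n+n\sum_{l\in\mathcal A}\Sigma_{ll}\,b_l^2(\theta_l-\theta_l^*)^2+o_p(1), \tag{4.5}
$$

where $C_n=\lambda_n|\mathcal A|+n\sum_{j\notin\mathcal A}\Sigma_{jj}b_j^2-n\Sigma_{ik}^2b_k^2/\Sigma_{ii}$ does not depend on $\theta$. This expansion applies to $\theta^*$. By (4.1) and $R=O_p(1)$, it also applies to the vector $\tilde\theta$ obtained from $\hat\theta$ by setting all inactive coordinates to zero.

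Let $E$ be the event that $\hat\theta=\tilde\theta$ and $0<\tau\le1$, and let $I_E$ be its indicator. On $E$ we have $F(\tilde\theta)\le F(\theta^*)$, so (4.5) yields $I_E\sqrt n\,(\hat\theta_l-\theta^*_l)=o_p(1)$ for every $l\in\mathcal A$. On $E$ the constraint of effect $i$ reads $\hat\theta_i\le\hat\theta_a$, whence

$$
0<\tau=\theta_i^*-\theta_a^*\le(\theta_i^*-\hat\theta_i)+(\hat\theta_a-\theta_a^*).
$$

Thus $I_E\sqrt n\,\tau=o_p(1)$. The limit law of $\sqrt n\,\tau$ has no atom at zero, so $P(E)\to0$. As $P(0<\tau\le1)\to\frac12$, we obtain $\limsup P(\hat\theta=\tilde\theta)\le\frac12$. This is the assertion, because no $b_j$ vanishes. ∎

### 4.4. Proof of Theorem 4

Let $\hat\gamma=(\hat\theta_0,\hat\beta_1,\dots,\hat\beta_p)$, and redefine $R=\sqrt n\,\|\hat\gamma-b\|$, so that (4.1) still holds. Let $\kappa$ be a quarter of the smallest eigenvalue of $\Sigma$.

Since $\nabla L(b)=0$, condition (B.3) has two consequences. First, with probability tending to one, $L-L(b)\ge\kappa$ on the sphere of radius $n^{-1/2}$ about $b$. Convexity and $L\ge L(b)$ then give $L(\hat\gamma)-L(b)\ge\kappa(R-1)$. Second, on any ball about $b$ of radius $O_p(n^{-1/2})$, the function $L$ has Lipschitz constant $O_p(\sqrt n)$.

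The feasible point $(\theta_0,\theta)=(b_0,\mathbf 1_{\mathcal A})$ has its coefficient vector in such a ball, so its loss is $L(b)+O_p(1)$. The first comparison becomes

$$
\kappa(R-1)+\lambda_nS\le O_p(1)+o_p(1)\,R .
$$

Again $R=O_p(1)$ and $S=o_p(1)$, which gives (a).

Deleting the coordinates in $\mathcal N$ moves $\hat\gamma$ by at most $s\,O_p(n^{-1/2})$, within such a ball. When $\tilde\theta$ is feasible, the second comparison therefore becomes $\lambda_ns\le O_p(1)\,s$, and $s=0$ outside an event of vanishing probability. The feasibility check of Section 4.1 is unchanged and gives (b) and (c). ∎

## 5. Discussions

Consistency of the structured garrote comes down to the inequalities (4.2) and (4.3). The first needs the indicator of the true model to be feasible. The second needs the estimate to stay feasible when inactive effects are deleted. Any other system of constraints with these two properties is covered by the same proof. Normality plays no part in Theorem 1 beyond ensuring that least squares is root-$n$ consistent.

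The constraint $\theta_{jk}\le\theta_j+\theta_k$ can lack the second property, because it is tight at $\mathbf 1_{\mathcal A}$ when an active interaction has only one active parent. Theorem 1 offers two remedies, and both keep the estimator a quadratic program. One may use (2.4) with a constant such as $c=2$. Alternatively, one may keep $c=1$ and report the model $\{j:\hat\theta_j>1/2\}$, which is consistent by part (a). We have not studied how these choices compare in finite samples.
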